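# One Pump Makes Turnpikes of District Heating Networks Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For district heating networks (DHNs) with constant mass flows, Rose, Gernandt, Faulwasser and Schiffer describe optimal singular arcs through a matrix pencil, and they suggest extending their turnpike analysis to varying flows. We show that no such extension can give a complete algorithmic criterion. We consider networks of arbitrary size with one producer, constant demands and one fixed positive semidefinite quadratic temperature cost. A single pump scales all flows by a common factor from an arbitrarily small interval. With the unit cube as the set of initial states, both the turnpike property and strict dissipativity are undecidable. With a ten-dimensional set of initial states, the exact turnpike property is undecidable, and the time spent off an exact turnpike has no computable bound. These results hold even if an optimal, exponentially reachable interior steady state with a regular pencil is given. The proof realizes the small solutions of any autonomous scalar algebraic differential equation with rational coefficients as optimal singular arcs.

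## I. Introduction

Predictive control of a district heating network (DHN) repeatedly solves an optimal control problem (OCP) on a finite horizon. A common route to closed-loop guarantees is the turnpike property, under which optimal solutions spend all but a bounded amount of time near one reference trajectory. This property is closely tied to strict dissipativity [2]. If the reference is attained, the turnpike is called exact [3]. One would like to check these properties from the network data.

For linear dynamics, much is known. Spectral and matrix conditions for linear-quadratic OCPs are given in [4], and recent results cover semidefinite input weights [5] and convex costs [6]. For DHNs with constant mass flows, [1] expresses the singular arcs in closed form through the pencil of the optimality system and relates exact turnpikes to strict dissipativity. Once the flows are manipulated, the dynamics become bilinear. Dissipativity and passivity of such heating models are studied in [7], [8], and [1] closes by proposing an extension to varying flows.

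We show that this extension meets an obstruction as soon as the flows have one degree of freedom. Our contributions are as follows.

1. We construct DHNs with one producer and one pump whose optimal singular arcs reproduce all small solutions of a given autonomous scalar algebraic differential equation with rational coefficients (Proposition 1).
2. We encode Turing machines in the bounded solutions of one such equation of order six (Proposition 2).
3. We deduce that turnpikes, strict dissipativity and, for a ten-dimensional initial set, exact turnpikes are undecidable (Theorem 2 and its corollaries). With the pump frozen, every network in the reduction has an exponential turnpike.

The networks are large and purpose-built. Their cost is positive semidefinite and contains no prices.

The closest undecidability result we know is [10], which derives the undecidability of stability for saturated discrete-time systems from Hooper's theorem [9]. Undecidable problems for differential and difference equations appear in [11]–[13], and non-computable solutions of singular linear differential-algebraic equations in [14]. Our systems are bilinear, evolve in continuous time, are contracting for every input, and have regular pencils. We know of no earlier undecidability result for turnpikes or dissipativity in this setting.

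Several ingredients are borrowed. The affine encoding of tapes is standard [10], and squares are used to express inequalities in [13]. Lifting to monomials is Carleman's device, see [15]. Joining solution pieces of an algebraic differential equation follows the idea of Rubel [16]. The Appendix adapts the homogeneity argument for finite-time arrival in Fuller-type problems [17], [18].

*Notation.* The Lebesgue measure is $\mu$, the unit vectors are $\mathbf e_i$, and $\mathbf e_0=0$. For a multi-index $\beta$ we write $|\beta|=\sum_i\beta_i$ and $w^\beta=\prod_i w_i^{\beta_i}$. The $r$-jet of a function is $\mathcal J^r\eta=(\eta,\eta',\dots,\eta^{(r)})$. For $\eta\in W^{r,\infty}$ we set $\|\eta\|_{(r)}=\max_{i\le r}\operatorname{ess\,sup}|\eta^{(i)}|$. Lie derivatives are denoted by $L_f$. The class $\mathcal K$ consists of the continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$.

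A linear time-varying system is *row dominant* if, in each row, the diagonal entry plus the absolute values of the other entries is at most $-1$. Its transition matrix from time $s$ to time $t\ge s$ then has maximum norm at most $e^{-(t-s)}$.

## II. Preliminaries and Problem Statement

### A. Optimal control formulation for DHNs with one pump

We use the model of [1] without normalizing the masses. A DHN is a connected directed graph on $\{1,\dots,n\}$ with edge set $\mathcal E$. It carries masses $m_i>0$, loss coefficients $\kappa_i>0$, constant demands $d_i\le0$, and nominal flows $q_{ji}>0$ that are balanced at every vertex. Vertex $1$ is the only producer, and $d_1=0$.

The one change to [1] is that a pump multiplies all flows by a common factor $v(t)$:

$$
m_i\dot x_i=v\sum_{(j,i)\in\mathcal E}q_{ji}(x_j-x_i)-\kappa_ix_i+d_i+(\mathbf e_1)_i\,u. \tag{1}
$$

Throughout, $\delta\in(0,\frac12]$ is fixed. Admissible inputs $(u,v)$ are measurable with values in $\mathcal U=[0,u_{\max}]\times[1-\delta,1+\delta]$. For $x(0)=x_0$ in a compact set $\mathcal X_0$, the OCP is

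$$
\min\int_0^T\ell(x)\,dt,\qquad \ell(x)=(x_1-1)^2+(x_2-x_3)^2 . \tag{2}
$$

Thus the supply temperature should meet its set point, and two consumers should be equally warm. Up to a constant, $\ell$ belongs to the cost class of [1].

We write $z=(x,u,v)$. Optimal triples $z_T^\star$ exist by weak-$*$ compactness, because (1) is affine in the inputs.

### B. Turnpikes and dissipativity

The first two definitions follow [1]. In both, $\tilde z$ is any admissible triple on $[0,\infty)$, possibly time-varying.

**Definition 1 (Turnpike).** Let $\Theta_T(\varepsilon)=\{t\in[0,T]:\|z_T^\star(t)-\tilde z(t)\|>\varepsilon\}$. The OCP has a *turnpike* at $\tilde z$ if, for each $\varepsilon>0$, $\mu(\Theta_T(\varepsilon))$ is bounded uniformly in $T$, $x_0\in\mathcal X_0$ and the optimal triple. The turnpike is *exact* if this also holds for $\varepsilon=0$. We call it *exponential* if $\|z_T^\star(t)-\tilde z(t)\|\le Ce^{-ct}$ almost everywhere on $[0,T]$, with uniform $C,c>0$. □

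**Definition 2 (Strict dissipativity).** The OCP is *strictly dissipative* with respect to $\tilde z$ if there are $\alpha\in\mathcal K$ and a function $\mathcal S\ge0$ such that all optimal triples with $x_0\in\mathcal X_0$ satisfy

$$
\mathcal S(T,x_T^\star(T))-\mathcal S(0,x_0)\le\int_0^T\ell(x_T^\star)-\ell(\tilde x)-\alpha(\|z_T^\star-\tilde z\|)\,dt. \tag{3}
$$

□

The next definition transfers the pencil and reachability assumptions of [1] to (1).

**Definition 3 (Regular steady state).** Let $\bar z$ be a steady state with $\bar x\in\mathcal X_0$, $\ell(\bar x)=0$ and inputs in $\operatorname{int}\mathcal U$. Let $(A,B)$ be the linearization of (1) at $\bar z$, and let $Q=\nabla^2\ell$. We call $\bar z$ *regular* if both of the following hold.

1. From every $x_0\in\mathcal X_0$, some admissible triple satisfies $\|z(t)-\bar z\|\le Ce^{-ct}$, with uniform $C,c>0$.
2. The polynomial $\det(sD-M)$ is nonzero, where
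$$
D=\begin{bmatrix}I&0&0\\0&I&0\\0&0&0\end{bmatrix},\qquad
M=\begin{bmatrix}A&0&B\\-Q&-A^\top&0\\0&B^\top&0\end{bmatrix}.
$$

□

A triple with $\ell\equiv0$ is optimal on every horizon. Its costate and switching functions vanish, so it is a singular arc.

### C. Recap – Immortality of Turing machines

A configuration of a Turing machine consists of any state and any two-sided infinite tape inscription with a head position. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise.

**Theorem 1 (Hooper [9]).** It is undecidable whether a given deterministic Turing machine is mortal. □

## III. Main Results

### A. Algebraic differential equations as singular arcs

We start from a pipe with $k\ge2$ cells and inlet temperature $w_0=1$:

$$
\dot w_i=v(w_{i-1}-w_i)-w_i,\qquad i=1,\dots,k. \tag{4}
$$

This system is row dominant. Since $v\ge\frac12$, the box $W=\prod_i[3^{-i},1]$ is forward invariant. For $v=1$ the steady state is $\bar w=(2^{-i})_i\in\operatorname{int}W$.

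Let $\sigma=\int_0^tv$ be the pumped mass, let primes denote $d/d\sigma$, and put $\theta=1/v$. For positive $w$, the ratios $\rho_i=w_i/w_{i+1}$ satisfy

$$
\rho_0'=\rho_0(1+\theta-\rho_0),\qquad \rho_i'=\rho_i(\rho_{i-1}-\rho_i),\quad 1\le i<k. \tag{5}
$$

Our signal is $\eta=\rho_{k-1}-2$.

**Lemma 1 (Pipe coordinates).** For $j<k$, the derivative $\eta^{(j)}$ is an integer polynomial in $\rho_{k-1-j},\dots,\rho_{k-1}$. The map $w\mapsto\mathcal J^{k-1}\eta$ is an injective local diffeomorphism on the positive orthant and sends $\bar w$ to $0$. The derivative $\eta^{(k)}$ is affine in $\theta$ with coefficient $\rho_0\cdots\rho_{k-1}$.

Moreover, there is a rational $c_\delta>0$, depending only on $k$ and $\delta$, with the following property. Every function $\eta$ on an interval with $\|\eta\|_{(k)}\le c_\delta$ is generated by a solution of (4) in $W$ with $|v-1|\le\delta/2$. □

*Proof.* By (5) and induction, $\eta^{(j)}$ has the stated form and is affine in $\rho_{k-1-j}$ with coefficient $\rho_{k-j}\cdots\rho_{k-1}>0$. This triangular structure gives the claims on the jet map, and one more differentiation gives the coefficient of $\theta$.

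For small $\|\eta\|_{(k)}$, invert the jet map near $0$ to obtain $w(\sigma)\in W$, and solve the equation for $\eta^{(k)}$ to obtain $\theta(\sigma)$. The function $\eta\equiv0$ corresponds to $\theta\equiv1$, so $\theta$ is uniformly close to $1$. Finally, set $t=\int\theta\,d\sigma$. ∎

Let $F\neq0$ be a rational polynomial in $\mathcal J^r\eta$, where $r\le k-2$. By Lemma 1, $(\eta+1)F(\mathcal J^r\eta)$ is a nonzero Laurent polynomial in $w_{k-1-r},\dots,w_k$, homogeneous of degree zero. Multiply it by a monomial in these variables and a positive rational constant to obtain a homogeneous polynomial

$$
P(w)=\sum_{|\beta|=N}c_\beta w^\beta,\qquad \sum_\beta|c_\beta|=1,\qquad \sum_\beta c_\beta=0. \tag{6}
$$

The last identity holds because $\eta+1$ vanishes at $w=(1,\dots,1)$.

**The network $\mathcal N(F)$.** Its vertices are $1,2,3$ and the pairs $(\beta,j)$, where $\beta$ has $k$ entries, $1\le|\beta|\le N$ and $j\in\{0,1\}$. Both pairs $(0,j)$ stand for vertex $1$. We use the following abbreviations:

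- $\gamma=3^{-kN}$;
- $\beta^{(i)}=\beta-\mathbf e_i+\mathbf e_{i-1}$ whenever $\beta_i\ge1$;
- $j_2(\beta)=1$ if $c_\beta>0$, $j_2(\beta)=0$ otherwise, and $j_3=1-j_2$.

The temperatures are to obey

$$
\begin{aligned}
\dot x_{\beta,j}&=v\sum_i\beta_i\big(x_{\beta^{(i)},j}-x_{\beta,j}\big)-|\beta|\,(x_{\beta,j}+\gamma j),\\
\dot x_l&=v\sum_{|\beta|=N}|c_\beta|\sum_i\beta_i\big(x_{\beta^{(i)},j_l(\beta)}-x_l\big)-N\Big(x_l+\frac\gamma2\Big),\quad l=2,3,\\
\dot x_1&=v\sum_{i\ne1}q_{i1}(x_i-x_1)-x_1+u.
\end{aligned}\tag{7}
$$

We now choose masses and flows that make (7) a DHN. For each vertex $i\ne1$, its equation has the form

$$
\dot x_i=v\sum_ja_{ji}(x_j-x_i)-\lambda_i(x_i+\gamma_i),
$$

with rational $a_{ji}\ge0$, $\sum_ja_{ji}=\lambda_i\ge1$ and $0\le\gamma_i<1$. Set $q_{ji}=m_ia_{ji}$, $\kappa_i=m_i\lambda_i$ and $d_i=-\kappa_i\gamma_i$.

The edges with $a_{ji}>0$ form an acyclic graph. Indeed, $\sum_i i\beta_i$ increases from $\beta^{(i)}$ to $\beta$, and the vertices $2,3$ have no successors. Working upstream, choose integer masses so large that

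$$
q_{i1}:=m_i\lambda_i-\sum_{j\ne1}m_ja_{ij}>0,
$$

and add a return edge $(i,1)$ with this flow. The flows are then balanced at every $i\neq1$, and hence also at $1$. Finally, put $m_1=\kappa_1=1$, $q=\sum_iq_{i1}$ and $u_{\max}=2+3q$. All data are rational and computable from $F$ and $k$.

Define the differences

$$
\Delta_\beta=1+\frac{x_{\beta,1}-x_{\beta,0}}\gamma,\qquad y=\frac{x_2-x_3}\gamma,\qquad \zeta=\big((\Delta_\beta)_{|\beta|\ge1},y\big),
$$

so that $\Delta_0=1$. Define the polynomial embedding $x=X(w)$ by

$$
x_1=1,\quad x_{\beta,j}=(1+\gamma j)w^\beta-\gamma j,\quad x_l=\sum_\beta|c_\beta|\,x_{\beta,j_l(\beta)}\quad(l=2,3).
$$

The input that holds $x_1$ at $1$ is $u^\circ(x,v)=1+v\sum_iq_{i1}(1-x_i)$. We set $\bar x=X(\bar w)$ and $\bar z=(\bar x,u^\circ(\bar x,1),1)$.

**Lemma 2 (Structure of $\mathcal N(F)$).**

(i) The evolution of $\zeta$ does not depend on $u$, and $w_i:=\Delta_{\mathbf e_i}$ solves (4). The vector $E$ with entries $\Delta_\beta-w^\beta$, $|\beta|\ge2$, and $y-P(w)$ solves a homogeneous row dominant system whose coefficients depend only on $v$. The pair $(w,E)$ gives global coordinates for $\zeta$.

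(ii) We have $X(W)\subset[0,1]^n$. If $w$ solves (4) in $W$, then $X(w)$ solves (7) with $u=u^\circ$. Along this solution, $E=0$ and $\ell=\gamma^2P(w)^2$.

(iii) If $x_1\equiv1$ on $[s,t]$, then, with $C$ depending only on the network,

$$
\|x(t)-\bar x\|_\infty\le e^{-(t-s)}\|x(s)-\bar x\|_\infty+C\int_s^te^{-(t-\tau)}|v(\tau)-1|\,d\tau .
$$

□

*Proof.* Subtracting equations in (7) and using $\sum_\beta c_\beta=0$ gives

$$
\dot\Delta_\beta=v\sum_i\beta_i\Delta_{\beta^{(i)}}-|\beta|(v+1)\Delta_\beta,\qquad
\dot y=v\sum_\beta c_\beta\sum_i\beta_i\Delta_{\beta^{(i)}}-N(v+1)y. \tag{8}
$$

For $|\beta|=1$ this is (4). By the product rule, $(w^\beta,P(w))$ also solves (8). Hence $E$ solves the homogeneous equations, which are row dominant by (6). This proves (i).

On $W$ we have $\gamma\le w^\beta\le1$, so $X(W)\subset[0,1]^n$. The product rule verifies the first line of (7) for $X(w)$. The second line is the $|c_\beta|$-weighted average of the first, because $\sum_\beta|c_\beta|j_l(\beta)=\frac12$. The third line holds by the choice of $u^\circ$. Substitution gives $\Delta_\beta=w^\beta$ and $y=P(w)$, which proves (ii).

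For (iii), the components $i\ne1$ of $x-\bar x$ solve a row dominant system with forcing $(v-1)\sum_ja_{ji}(\bar x_j-\bar x_i)$. ∎

**Lemma 3 (Optimal heat input).** Let $x_0\in[0,1]^n$ and fix an admissible $v$. Up to null sets, exactly one $u$ minimizes (2). It keeps $x$ in $[-1,1]^n$, and it gives $x_1=1$ and $u=u^\circ\in(0,u_{\max})$ for $t\ge1-x_1(0)$.

Consequently, along an optimal triple and for each $s\in[1,T]$, the restriction $v|_{[s,T]}$ minimizes $\int_s^Ty^2dt$ for the initial value $\zeta(s)$. □

*Proof.* Apply $u_{\max}$ until $x_1$ reaches $1$, and apply $u^\circ$ afterwards. While $x_1\in[-1,1]$, all other temperatures stay in $[-1,1]$, since their derivatives point inward at $\pm1$. In the first phase, therefore, $\dot x_1\ge-3q-1+u_{\max}=1$. In the second phase, $u^\circ\in[1,1+3q]$.

System (7) is cooperative, so no admissible $u$ gives a larger $x_1$ during the first phase. Our input thus minimizes $(x_1-1)^2$ at every time. The other cost term does not depend on $u$. Every minimizer therefore has the same $x_1$, hence the same state and the same $u$.

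After time $1$, the feedback $u^\circ$ cancels the first cost term for every choice of $v$. This gives the last claim. ∎

Lemmas 1 and 2(ii), together with the bounds on $u^\circ$, immediately give our first result.

**Proposition 1 (Universality of singular arcs).** Let $F(\mathcal J^r\eta)=0$ on an interval, with $\|\eta\|_{(k)}\le c_\delta$. Then $\mathcal N(F)$ has a triple with $x\in X(W)$, inputs in $\operatorname{int}\mathcal U$ and $\ell\equiv0$ along which

$$
x_{\mathbf e_{k-1},0}\,/\,x_{\mathbf e_k,0}=2+\eta(\sigma).
$$

□

### B. Turing machines as algebraic differential equations

In the rest of Section III, $k=10$ and $\xi=\mathcal J^6\eta$. We use the two linear forms

$$
\Lambda_0(\xi)=\eta,\qquad \Lambda_6(\xi)=\Big(\frac d{d\sigma}+1\Big)^6\eta .
$$

**Proposition 2 (Encoding).** From a Turing machine one can compute $G\in\mathbb Q[\xi]$ with $G(0)\ne0$ and the following properties.

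(i) A computation of $L\le\infty$ steps, starting from any configuration, yields a solution of $G(\xi)=0$ on an interval of length $2L$ with $\|\eta\|_{(10)}\le c_\delta$.

(ii) Suppose the machine is mortal and $\Lambda\in\{\Lambda_0,\Lambda_6\}$. Then every bounded $\eta\in C^9([0,\infty))$ with $\Lambda(\xi)G(\xi)\equiv0$ satisfies $\Lambda(\xi)\equiv0$. □

*Proof.* We describe the machine by a graph and assign a family of polynomials to each arc. Their jets will form the zero set of $G$.

*Step 1: A graph without inequalities.* Let the alphabet be $\{0,\dots,K-1\}$, and put $\psi_c(a)=(a+2c)/(2K)$. The intervals $I_c=\psi_c([0,1])\subset[0,1]$ are disjoint.

Consider a transition from state $s$ to state $\hat s$ that reads $c$ and writes $\hat c$. For each symbol $l$ to the left of the head, define an invertible affine rule on $I_l\times I_c$:

$$
(\psi_l(a_1),\psi_c(a_2))\mapsto
\begin{cases}(\psi_{\hat c}(\psi_l(a_1)),\,a_2)&\text{for a right move},\\ (a_1,\,\psi_l(\psi_{\hat c}(a_2)))&\text{for a left move}.\end{cases}
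$$

Encode each half-tape $c_1c_2\dots$ by $\lim_i\psi_{c_1}\circ\dots\circ\psi_{c_i}(0)$. This turns computations into orbits of the rules.

Conversely, define $\operatorname{dec}(a)=c\operatorname{dec}(\psi_c^{-1}(a))$ for $a\in I_c$, and $\operatorname{dec}(a)=00\dots$ if $a$ lies in no $I_c$. Then $\operatorname{dec}(\psi_c(a))=c\operatorname{dec}(a)$ on $[0,1]$, so every orbit decodes to a computation.

We now build a graph whose arcs $e$ carry invertible rational affine maps $A_e,B_e$ of the plane. A rule $f$ from $s$ to $\hat s$ with domain rectangle $[a^-,a^+]$ receives its own intermediate node and two arcs:

- from $s$ to the new node, with $A_e(a)=B_e(a)=a^-+a$;
- from the new node to $\hat s$, with $A_e(a)=a^+-a$ and $B_e(a)=f(a^+-a)$.

Write $b^2=(b_1^2,b_2^2)$. A *run* is a path whose arcs are labelled by vectors $b\in\mathbb R^2$, such that consecutive labelled arcs $(e,b)$ and $(\hat e,\hat b)$ satisfy $B_e(b^2)=A_{\hat e}(\hat b^2)$.

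A point can be written both as $a^-+b^2$ and as $a^+-\hat b^2$ exactly when it lies in the rectangle. Hence an infinite run exists if and only if the machine is immortal. Moreover, $L$ steps of the machine give a run of $2L$ arcs with labels in $[0,1]^2$.

*Step 2: Generic polynomial pieces.* Number the nodes by positive integers. For a node $s$ and $a\in\mathbb C^2$, put

$$
\Gamma_s(a)=(s,1,a_1,a_2,0,0,*,0,0,0)\in\mathbb C^{10}.
$$

Here $*$ is the affine function of $(s,a)$ for which $\Lambda_6$ equals $1$ on the first seven entries.

For an arc $e$ from $s$ to $\hat s$, let $H_e(\varphi,b)$ be the Hermite polynomial of degree at most $19$ in $\varphi$ whose $9$-jets are $\Gamma_s(A_e(b^2))$ at $\varphi=0$ and $\Gamma_{\hat s}(B_e(b^2))$ at $\varphi=1$. With $\omega=\varphi^{10}(1-\varphi)^{10}$ and polynomials $\pi_{ei}(\varphi)$ of degree at most $19$, set

$$
\begin{aligned}
p_e(\varphi,b)&=H_e+\omega\,\big(\varphi^{20}+\pi_{e0}+b_1\pi_{e1}+b_2\pi_{e2}+b_1^2\pi_{e3}+b_2^2\pi_{e4}\big)\\
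&=f_0+b_1f_1+b_2f_2+b_1^2f_3+b_2^2f_4 .
\end{aligned}
$$

The $f_i$ are polynomials in $\varphi$ that depend on $e$, with $\deg f_0=40$ and $\deg f_i\le39$ for $i\ge1$. The polynomials $p_e$ and $H_e$ have the same $9$-jets at $0$ and $1$. All jets are taken in $\varphi$. Let $\Phi_e=\mathcal J^6p_e:\mathbb C^3\to\mathbb C^7$.

We claim that rational $\pi_{ei}$ can be computed such that, for all $e$, $\varphi\in\mathbb C\setminus\{0,1\}$ and $b\in\mathbb C^2$:

- **(G1)** $\Phi_e(\varphi,b)\neq\Phi_{\hat e}(\hat\varphi,\hat b)$ for all $(\hat e,\hat\varphi,\hat b)\ne(e,\varphi,b)$ with $(\hat\varphi,\hat b)\in\mathbb C^3$.
- **(G2)** The derivative of $\mathcal J^5p_e:\mathbb C^3\to\mathbb C^6$ at $(\varphi,b)$ is injective.
- **(G3)** Neither $\mathcal J^3p_e$ nor $\mathcal J^3(\partial_\varphi+1)^6p_e$ vanishes at $(\varphi,b)$.
- **(G4)** The vectors $\mathcal J^6f_3(\varphi)$ and $\mathcal J^6f_4(\varphi)$ are linearly independent.

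A violation has a witness, consisting of the points involved and, for (G2) and (G4), a kernel vector up to scaling. For a fixed witness, the violation is a system of affine equations in the coefficients of the $\pi_{ei}$. These equations have full rank. Indeed, the $9$-jets of $\omega\pi_{ei}$ can be prescribed freely at any two points outside $\{0,1\}$, and they vanish at $0$ and $1$. The table shows which polynomial to vary.

| Condition | Equations | Dimension of witnesses | Polynomial giving full rank |
|---|---|---|---|
| (G1) | 7 | 6 | $\pi_{e0}$ if $(e,\varphi)\ne(\hat e,\hat\varphi)$; otherwise $\pi_{ei}$ with $b_i\ne\hat b_i$ |
| (G2) | 6 | 5 | $\pi_{e0}$ if the kernel vector has a nonzero $\varphi$-component; otherwise $\pi_{e1}$ or $\pi_{e2}$ |
| (G3) | 4 | 3 | $\pi_{e0}$ |
| (G4) | 7 | 2 | $\pi_{e3}$ or $\pi_{e4}$ |

In each row, the number of equations exceeds the dimension of the witnesses. The pairs of a witness and violating coefficients therefore form a constructible set of smaller dimension than the coefficient space. Its projection lies in a proper algebraic subset, so some rational choice satisfies (G1)–(G4). For a given rational choice, these conditions are decidable by quantifier elimination over $\mathbb C$. Enumeration thus finds a suitable choice.

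*Step 3: The polynomial $G$.* We first show that $\Phi_e$ is proper. Choose a basis $g_1,\dots,g_m$, $m\le4$, of the span of $f_1,\dots,f_4$ with pairwise distinct degrees, and let $d$ be the sum of these degrees. The Wronskians satisfy

$$
\operatorname{Wr}(f_0,g_1,\dots,g_m)=\operatorname{Wr}(p_e(\cdot,b),g_1,\dots,g_m).
$$

Since all degrees are distinct, the left side has degree $40+d-m(m+1)/2>d$. The right side has modulus at most $C\|\Phi_e(\varphi,b)\|(1+|\varphi|)^d$. A bound on $\Phi_e$ therefore bounds $\varphi$.

The independence in (G4) also holds at $\varphi=0,1$, because $A_e$ and $B_e$ are invertible. For $\varphi$ in a compact set, it follows that $\|\Phi_e\|\ge c\|b\|^2-C(1+\|b\|)$ with $c>0$. This bounds $b$ and proves properness.

The set $Y=\bigcup_e\Phi_e(\mathbb C^3)$ is thus closed and constructible, and so it is algebraic [19]. Elimination computes rational polynomials that define it [20]. Let $G_0$ be the sum of their squares. Its real zero set is $Y\cap\mathbb R^7$. By (G3) and the form of $\Gamma_s$, we have $G_0(0)\ne0$.

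Compute a rational bound $C_*>0$ for all $|\partial_\varphi^ip_e|$, $i\le10$, on $[0,1]^3$, and put $G(\xi)=G_0(C_*\xi/c_\delta)$. Along a run, the pieces $p_e(\cdot,b)|_{[0,1]}$ join to a $C^9$ function. Multiplying this function by $c_\delta/C_*$ proves (i).

Since $\Lambda$ is linear, it suffices to prove (ii) for $G_0$.

*Step 4: Solutions follow the pieces.* Let $\eta\in C^9$ solve $G_0(\xi)=0$ on an interval. Call $\sigma$ a *knot* if $\xi(\sigma)$ lies in the finite union of planes $\bigcup_e\Phi_e(\{0,1\}\times\mathbb C^2)$. At a knot, $\eta$ is an integer and $\eta'=1$. The knots thus form a closed discrete set.

On an interval without knots, $\xi(\sigma)$ has a unique preimage $(e,\varphi,b)$ by (G1). It is real, because its complex conjugate is also a preimage. By properness and uniqueness it is continuous in $\sigma$, so $e$ is constant. By (G2), $(\varphi,b)$ is of class $C^1$.

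Differentiate $\mathcal J^5\eta=\mathcal J^5p_e(\varphi,b)$ and use $(\eta',\dots,\eta^{(6)})=\partial_\varphi\mathcal J^5p_e$. This gives

$$
(\varphi'-1)\,\partial_\varphi\mathcal J^5p_e+(\partial_b\mathcal J^5p_e)\,b'=0 .
$$

By (G2), $\varphi'=1$ and $b'=0$. Hence $\eta(\sigma)=p_e(\sigma-\sigma_0,b)$ on this interval.

It follows that $\mathcal J^9\eta$ lies in $Y_9=\bigcup_e(\mathcal J^9p_e)(\mathbb R^3)$ away from the knots. The set $Y_9$ is closed by properness, so the same holds at the knots.

Suppose now that $\eta$ is a bounded solution on $[0,\infty)$. Each piece has degree $40$, so there are arbitrarily large knots. Between consecutive knots, $\varphi$ traverses an interval whose endpoints lie in $\{0,1\}$, by (G1). This interval must be $(0,1)$. Comparing $\eta$, $\eta''$ and $\eta'''$ at the knots shows that the pieces form an infinite run. Thus the machine is immortal.

*Step 5: No switching between the factors.* Let $\eta$ be as in (ii). Put $\lambda=\Lambda(\xi)\in C^3$ and $O=\{\sigma:\lambda(\sigma)\ne0\}$. On $O$ we have $G_0(\xi)=0$, so $\mathcal J^9\eta\in Y_9$ on the closure $\overline O$. By (G3) and the form of $\Gamma_s$, this gives $\mathcal J^3\lambda\neq0$ on $\overline O$.

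Outside $\overline O$, the function $\lambda$ vanishes locally. Hence $\overline O=\{\mathcal J^3\lambda\ne0\}$ is both open and closed in $[0,\infty)$. If $O$ were nonempty, it would be dense, and then $G_0(\xi)\equiv0$. By Step 4, this contradicts mortality. ∎

### C. Undecidability of turnpikes and dissipativity

For $G$ from Proposition 2, consider two instances of (2):

$$
\mathcal P_{\rm cube}:\ \ \mathcal N(\Lambda_6G),\ \ \mathcal X_0=[0,1]^n;\qquad\qquad
\mathcal P_{\rm exact}:\ \ \mathcal N(\Lambda_0G),\ \ \mathcal X_0=X(W).
$$

Both instances and their steady states $\bar z$ have rational data computable from the machine. Exactness requires a restricted initial set in these networks, because a solution with $E\ne0$ never meets one with $E=0$.

**Theorem 2 (Turnpike $\Leftrightarrow$ mortality).** In both instances, $\bar z$ is a regular steady state, and it is an exponential turnpike if the pump is frozen at $v\equiv1$. With $v\in[1-\delta,1+\delta]$, the following holds.

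(i) If the machine is mortal, then both instances have an exponential turnpike at $\bar z$ and are strictly dissipative with respect to $\bar z$. The turnpike of $\mathcal P_{\rm exact}$ is exact.

(ii) If the machine is immortal, then neither instance has a turnpike at any trajectory, and neither is strictly dissipative with respect to any trajectory. □

*Proof.* Let $\Lambda$ be the linear form of the instance. Since $G(0)\ne0$, near $\bar w$ we have

$$
P(w)=\psi(w)\,\Lambda(\xi(w))\quad\text{with $\psi$ smooth and }\psi(\bar w)\ne0. \tag{9}
$$

In particular, $\ell(\bar x)=0$.

*Step 1: Frozen pump and regularity.* For $v\equiv1$, Lemmas 3 and 2(iii) give $\|z(t)-\bar z\|\le Ce^{-t}$ for the optimal $u$. This proves the claim on the frozen pump, and also exponential reachability.

Let $H(s)$ be the transfer matrix of the linearization from $(u,v)$ to $(x_1,x_2-x_3)$. A Schur complement gives

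$$
\det(sD-M)=\pm\det(sI-A)\,\det(sI+A^\top)\,\det\!\big(2H(-s)^\top H(s)\big).
$$

We have $H_{11}=s^{-1}+O(s^{-2})$, and $H_{21}=0$ by Lemma 2(i). By Lemma 1, $\Lambda(\xi)$ has relative degree $4$ or $10$ with respect to $\theta$ at $\bar w$. Passing from $\sigma$ to $t$ does not change the linearization at a steady state, so (9) gives $H_{22}\not\equiv0$. The pencil is therefore regular.

*Step 2: The immortal case.* Propositions 2(i) and 1 give a triple $\hat z$ on $[0,\infty)$ with $\hat x\in X(W)\subset\mathcal X_0$, $\ell\equiv0$ and $G(\xi)\equiv0$. Since $G(0)\neq0$, there is $\varepsilon>0$ with $\|\hat x(t)-\bar x\|>2\varepsilon$ for all $t$.

Both $\hat z$ and $\bar z$ are optimal on every horizon. For any $\tilde z$ and any time, one of them is farther than $\varepsilon$ from $\tilde z$. The measures of their two sets $\Theta_T(\varepsilon)$ thus sum to at least $T$, which excludes a turnpike.

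Adding (3) for the two triples and using $\mathcal S\ge0$ and $\ell\ge0$ would give

$$
T\alpha(\varepsilon)\le\mathcal S(0,\bar x)+\mathcal S(0,\hat x(0))\qquad\text{for all }T.
$$

This is impossible, which proves (ii).

*Step 3: Behaviour near the steady state.* We verify the hypotheses of Lemma 4 in the Appendix.

For $\mathcal P_{\rm exact}$, Lemmas 3 and 2(ii) show that optimal states have the form $X(w(t))$. We take the state $w$ and the output $h=\eta$. Its relative degree is $10=\dim w$, and $y=\psi h$ by (9).

For $\mathcal P_{\rm cube}$, we take the state $\zeta$ and write (8) as $\zeta'=f(\zeta)+\theta g(\zeta)$. The output is $h=y/\Delta_{N\mathbf e_{10}}$.

The polynomial $P$ involves only $w_3,\dots,w_{10}$. By (8), the functions $h$, $L_fh$ and $L_f^2h$ therefore depend only on $y$ and on the $\Delta_\beta$ with $|\beta|=N$. They are homogeneous of degree zero in these variables. The field $g$ scales all these variables at the same rate, so $L_gL_f^jh\equiv0$ for $j\le2$.

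Both $f$ and $g$ are tangent to $\{E=0\}$. On this manifold, near the steady state, $h=P(w)/w_{10}^N=\chi(\xi)\Lambda_6(\xi)$ with $\chi$ smooth and $\chi(0)\ne0$. Lemma 1 then gives $L_gL_f^3h=2^{10}\chi(0)\ne0$ at the steady state. So $h$ has relative degree $4$.

At the steady state, the differentials of $\eta,\dots,\eta^{(5)},h,\dots,L_f^3h$ are independent on $\{E=0\}$. Thus $(\mathcal J^5\eta,E)$ are local coordinates for the zero dynamics. In these coordinates their linearization is block triangular. One diagonal block belongs to the equation $(d/d\sigma+1)^6\eta=0$. The other is the row dominant matrix of the $E$-system at $v=1$. Both are Hurwitz.

In either instance, let $\Omega$ be the open neighbourhood provided by Lemma 4.

*Step 4: Arrival in $\Omega$.* Let the machine be mortal. We claim that there is $T_0\ge1$ such that every optimal triple with $T\ge T_0$ visits $\Omega$ during $[1,T_0]$.

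By Lemma 3, $\zeta$ stays in a fixed compact set. Under $v\equiv1$, both $w-\bar w$ and $E$ decay exponentially, and hence so does $y$. Comparing with this input, Lemma 3 gives $\int_1^Ty^2dt\le C$ for all optimal triples.

Suppose the claim fails. Then there are optimal triples that avoid $\Omega$ on arbitrarily long intervals starting at time $1$. By the pigeonhole principle, for each $i$ one of them avoids $\Omega$ on an interval $[s_i,s_i+i]$ with $s_i\ge i$ on which $\int y^2dt\le C/i$.

Shift these intervals to start at $0$. Along a subsequence, $v$ converges weakly-$*$ and $\zeta$ converges uniformly on bounded intervals. Since (8) is affine in $v$, the limit is an admissible solution on $[0,\infty)$. It avoids $\Omega$ and has $y\equiv0$. Because $s_i\to\infty$, row dominance and the invariance of $W$ give $E\equiv0$ and $w(t)\in W$.

The limit therefore yields a bounded $\eta\in C^9([0,\infty))$ with

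$$
(\eta+1)\,\Lambda(\xi)\,G(\xi)\equiv0 .
$$

If $\eta\equiv-1$ on an interval, then (5) forces all $\rho_i\equiv1$ and $\theta=0$ there, which is not admissible. By continuity, $\Lambda(\xi)G(\xi)\equiv0$, and Proposition 2(ii) gives $\Lambda(\xi)\equiv0$. Hence $\mathcal J^9\eta\to0$. By Lemma 1 and the compactness of $W$, we get $w\to\bar w$. This contradicts the avoidance of $\Omega$.

*Step 5: Conclusion of (i).* Let $T\ge T_0+2$. By Lemma 3, we may apply Lemma 4 from a visit to $\Omega$ in $[1,T_0]$ onward.

For $\mathcal P_{\rm exact}$, this gives $z_T^\star=\bar z$ almost everywhere on $[T_0+1,T]$. Thus $\mu(\Theta_T(0))\le T_0+2$ for every $T$.

For $\mathcal P_{\rm cube}$, it shows that $|v-1|$ decays exponentially. Lemma 2(iii) and $u=u^\circ$ transfer this decay to $x-\bar x$ and $u-\bar u$.

Optimal triples are uniformly bounded. After enlarging $C$, both instances therefore satisfy $\|z_T^\star(t)-\bar z\|\le Ce^{-ct}$ for every horizon. Finally, (3) holds with $\alpha(s)=s$ and $\mathcal S(t,x)=(C/c)e^{-ct}$. ∎

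Theorems 1 and 2 give the following.

**Corollary 1 (Undecidability).** Fix $\delta\in(0,\frac12]$. Given a DHN (1) with rational data and a rational regular steady state $\bar z$, each of the following questions about (2) is undecidable.

1. For $\mathcal X_0=[0,1]^n$, is there a turnpike?
2. For $\mathcal X_0=[0,1]^n$, is the OCP strictly dissipative?
3. For $\mathcal X_0$ given as the image of a ten-dimensional rational box under a polynomial map with rational coefficients, is there an exact turnpike?

This holds whether the reference trajectory is required to be $\bar z$ or may be arbitrary. □

Even when the turnpike is known to be exact, no general estimate of the entry time is available.

**Corollary 2 (No computable entry time).** No computable function of the data in question 3 bounds $\mu(\Theta_T(0))$, uniformly over horizons and optimal triples, on all instances with an exact turnpike at $\bar z$. □

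*Proof.* Suppose such a function exists. Given a machine, let $L$ be a positive integer that exceeds its value on $\mathcal P_{\rm exact}$.

By Propositions 2(i) and 1, a computation of $L$ steps gives a triple of zero cost along which $\sigma$ increases by $2L$. Since $v\le\frac32$, this triple lasts at least $L$ time units. It never meets $\bar z$, because $G(\xi)=0\ne G(0)$. Hence $\mu(\Theta_L(0))=L$.

By Theorem 2(i), a mortal machine therefore has no computation of $L$ steps, whereas an immortal machine has one. Such a computation involves at most $2L+1$ tape cells, so its existence can be checked. This would decide mortality, contradicting Theorem 1. ∎

## IV. Examples

*Oscillation under constant data.* Take $k=3$, a rational $\varepsilon\in(0,c_\delta]$, and $F=\eta(\eta^2+\eta'^2-\varepsilon^2)$. Here $\eta=(w_2-2w_3)/w_3$ and $\eta'=(w_1w_3-w_2^2)/w_3^2$. Up to normalization,

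$$
P=(w_2-w_3)(w_2-2w_3)\big[(w_2-2w_3)^2w_3^2+(w_1w_3-w_2^2)^2-\varepsilon^2w_3^4\big].
$$

Thus $N=6$, and the network has $169$ vertices. By Proposition 1, both $\eta\equiv0$ and $\eta=\varepsilon\sin\sigma$ give optimal singular arcs with interior inputs. The second arc is periodic and stays away from the first. As in Step 2 of the proof of Theorem 2, there is no turnpike for $\mathcal X_0=[0,1]^{169}$.

*Exactness needs its own proof.* We did not derive exactness from strict dissipativity, reachability and a regular pencil, as is done in [1, Thm. 2]. That implication needs a further hypothesis even for constant flows. Consider

$$
\dot x_1=x_2-2x_1+u,\qquad \dot x_2=x_1-2x_2,
$$

with cost $(x_1-1)^2$, $u\in[0,3]$ and $\mathcal X_0=\{1\}\times[0,1]$. The optimal solutions have $x_1\equiv1$, $u=2-x_2$ and $x_2(t)-\frac12=(x_2(0)-\frac12)e^{-2t}$.

The transfer function from $u$ to $x_1$ is nonzero, so the pencil is regular. Inequality (3) holds at the interior steady state $(x_1,x_2,u)=(1,\frac12,\frac32)$ with $\mathcal S=|x_2-\frac12|$ and $\alpha(s)=s$. Yet this steady state is never attained unless $x_2(0)=\frac12$.

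## V. Conclusions and Outlook

With constant mass flows, the singular arcs of a DHN solve a linear differential-algebraic equation. One pump with an arbitrarily small range lets them simulate any Turing machine. As a result, turnpikes, strict dissipativity and exactness have no algorithmic characterization in the classes of Corollary 1, although the dynamics are contracting, the cost is convex and the pencil is regular.

An algorithmic extension of [1] to controlled flows must therefore settle for sufficient conditions or restrict the problem class. Our construction uses meshed networks of unbounded size, a semidefinite state cost and no penalty on the inputs. It leaves open the cases of radial networks, positive definite state costs and penalized pumping.

## Appendix

We use the standard notions of relative degree and zero dynamics [21, Ch. 4].

**Lemma 4 (Local arrival).** Let $f,g$ be smooth vector fields on $\mathbb R^d$ with $f(\bar\zeta)+g(\bar\zeta)=0$. Consider $\dot\zeta=vf(\zeta)+g(\zeta)$ with $|v-1|\le\delta$, that is, $\zeta'=f+\theta g$. Let $y$ be a smooth function that equals $\psi h$ near $\bar\zeta$, where $\psi,h$ are smooth, $\psi(\bar\zeta)\ne0$ and $h(\bar\zeta)=0$. Assume that $h$ has relative degree $r$ at $\bar\zeta$ with respect to $\theta$. Assume also that either $r=d$ or the zero dynamics have a Hurwitz linearization.

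Then there are an open neighbourhood $\Omega$ of $\bar\zeta$ and $C,c>0$ such that, for $T\ge2$, every minimizer of $\int_0^Ty^2dt$ starting in $\Omega$ satisfies

$$
\|\zeta(t)-\bar\zeta\|+|v(t)-1|\le Ce^{-ct}\quad\text{for almost all }t\in[1,T].
$$

If $r=d$, the left side is zero. □

*Proof.* Near $\bar\zeta$ we have $h^{(j)}=L_f^jh$ for $j<r$, and these functions vanish at $\bar\zeta$. Moreover, $h^{(r)}=a(\zeta)+(\theta-1)b(\zeta)$ with $a(\bar\zeta)=0\neq b(\bar\zeta)$.

Choose bounded open neighbourhoods $\Omega_1\supset\Omega_2\supset\Omega_3$ of $\bar\zeta$, a constant $c_0>0$ and a time $\tau\in(0,1]$ with these properties.

- On $\Omega_1$, $|\psi|$ is bounded above and away from zero, and $h^{(r)}$ is bounded for admissible inputs. Every value of $h^{(r)}$ in $[-c_0,c_0]$ is attained by an admissible input.
- Solutions of the zero dynamics starting in $\Omega_2$ stay in $\Omega_1$ and converge exponentially, with uniform constants. If $r=d$, the only such solution is $\bar\zeta$.
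- All admissible solutions starting in $\Omega_3$ stay in $\Omega_2$ on $[0,2\tau]$.

For a minimizer starting in $\Omega_3$ and $t\in[0,2\tau]$, put

$$
R(t)=\max_{j<r}|L_f^jh(\zeta(t))|^{1/(r-j)},\qquad V(t)=\int_t^Ty^2 .
$$

We claim that there are uniform constants $R_0>0$ and $0<c_1<C_1$ such that, whenever $t\le\tau$ and $R=R(t)\le R_0$,

$$
V(t)\le C_1R^{2r+1},\qquad \int_t^{t+2R}y^2\ge c_1R^{2r+1}. \tag{10}
$$

We measure $\sigma$ from time $t$ and use $\frac23d\sigma\le dt\le2\,d\sigma$.

*Upper bound.* If $R=0$, the zero dynamics give zero cost. Otherwise, join $\mathcal J^{r-1}h$ to $0$ on $\sigma\in[0,KR]$ by the Hermite polynomial

$$
\sum_{j<r}h^{(j)}(0)\,(KR)^jH_j\big(\sigma/(KR)\big),
$$

where the $H_j$ are fixed basis polynomials and $K\ge1$. Its $r$-th derivative is $O(1/K)$ uniformly in $R$, so it is bounded by $c_0$ for a fixed large $K$. Take $R_0=\tau/(2K)$. The resulting trajectory is admissible, ends by time $2\tau$, and has $|h|=O(R^r)$. It can be continued along the zero dynamics at no cost. Optimality gives the first inequality in (10).

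*Lower bound.* Let $R>0$. Taylor's formula gives $|h^{(i)}|\le C_2R^{r-i}$ on $\sigma\in[0,R]$ for $i\le r$, with $C_2\ge1$. If $j$ attains the maximum that defines $R$, then $|h^{(j)}|\ge R^{r-j}/2$ on $[0,R/(2C_2)]$.

If a $C^1$ function has derivative of modulus at least $m$ on an interval of length $l$, then the function has modulus at least $ml/4$ on one of the two outer quarters. Applying this fact $j$ times gives $|h|\ge c_2R^r$ on an interval of length $c_2R$, with a uniform $c_2>0$. This proves the second inequality in (10).

*Iteration.* Put

$$
\lambda=(1-c_1/C_1)^{1/(2r+1)},\qquad R_1=(C_1/c_1)^{1/(2r+1)}R(0).
$$

Choose $\Omega\subset\Omega_3$ so small that $R_1<R_0$ and $2R_1/(1-\lambda)\le\tau$. As long as $t\le\tau$ and $R(t)\le R_0$, (10) gives

$$
c_1R(t)^{2r+1}\le V(t)\le V(0)\le c_1R_1^{2r+1}.
$$

By continuity, $R(t)\le R_1$ on all of $[0,\tau]$.

Set $t_0=0$ and $t_{i+1}=t_i+2R(t_i)$. By (10) and induction,

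$$
V(t_{i+1})\le\lambda^{2r+1}V(t_i),\qquad R(t_i)\le\lambda^iR_1,\qquad t_i\le\tau .
$$

Hence $V(\tau)=0$, that is, $y\equiv0$ on $[\tau,T]$. Since $\zeta(\tau)\in\Omega_2$, the minimizer follows the zero dynamics from then on, with $\theta=1-a(\zeta)/b(\zeta)$. Both assertions follow. ∎
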